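\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\be}{\boldsymbol\eta}

\title{An Exchange Proof of the Exercise-Boundary Theorem\\
for Multiple-Exercise American Puts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
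Consider a finite-maturity American put in the Black--Scholes model with positive
interest rate, whose holder may exercise at most $m$ times, at dates at least $\delta>0$
apart. Ano proved that at each time before maturity the stopping set is an interval
$(0,b^{[m]}(t)]$ below the strike, that $b^{[m]}$ is nondecreasing in $m$, and that it
is optimal to exercise on first reaching this boundary. We give a short, self-contained
proof. Replacing two exercise schedules by their coordinatewise minimum and maximum
yields one inequality that contains both the single-crossing property and the ordering
of the boundaries. No time discretization or analysis of the deadlines $T-j\delta$ is
needed. The same inequality leads to an elementary proof of Ano's further result that
the boundaries are locally Lipschitz away from the deadlines and maturity.
\end{abstract}

\section{Introduction}
For the ordinary American put, the holder exercises when the asset price falls to a
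time-dependent boundary; see \cite{Jacka1991,PeskirShiryaev2006}. With several rights and
a refractory period this is less evident, because the reward for exercising now includes
the value of the remaining rights, which is not explicit. This article shows that the
question becomes elementary if one compares entire exercise schedules.

The reduction of multiple stopping to a sequence of single-stopping problems goes back to
Haggstrom \cite{Haggstrom1967}. Continuous-time versions with a refractory period are due
to Carmona and Touzi \cite{CarmonaTouzi2008} and Bender \cite{Bender2011}. Regragui,
Vanmaele and Benth \cite{Regragui2026} obtain optimal strategies under more general waiting
constraints from the Snell-envelope theory of \cite{KobylanskiQuenez2012}. The shape of
the stopping set depends on the contract: when every right must be used, De Angelis and
Kitapbayev \cite{DeAngelisKitapbayev2018} find a second boundary above the strike.

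The closest work is that of Ano \cite{Ano2026}, who treats optional rights in the
risk-neutral Black--Scholes model with $r>0$, maturity $T$, strike $K$ and a deterministic
refractory period $\delta>0$. This is also our setting. Write $V^{[m]}$ for the value with
$m$ rights and $g_\delta^{[m]}$ for the reward from exercising at once. The main result of
\cite{Ano2026} (Theorem~5.10, Corollary~5.15 and Theorem~5.16 there) states that, for
$t<T$,
\[
 V^{[m]}(t,x)=g_\delta^{[m]}(t,x)\iff x\le b^{[m]}(t),
 \qquad 0<b^{[m]}(t)\le b^{[m+1]}(t)<K,
\]
and that the first time the price is at or below $b^{[m]}$ is optimal.

The proof in \cite{Ano2026} is organized around the deadlines $d_j:=T-j\delta$, at which
the value can jump. It sets up Bermudan problems on grids containing these times,
propagates slope bounds and orderings by nested inductions over grid times and rights, and
passes to the limit using H\"older estimates between deadlines. Backward induction is also
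the method of the discrete-time predecessor \cite{AnoGRW2026}, and the subsequent extension
to one-dimensional diffusions \cite{AnoIto2026} retains the Bermudan scheme.

Our contribution is to replace that construction by one exchange. Since rights are
optional, the payoff $(K-x)^+$ may be replaced by $K-x$. After division by the initial
price, lowering that price then amounts to raising the strike, which favors earlier
exercise. Moreover, the coordinatewise minimum and maximum of two schedules respect the
refractory period and together use the same dates as the original pair. Giving the minimum
to the holder with the lower price and more rights, and the maximum to the other holder,
proves single crossing and the ordering at the same time
(Proposition~\ref{prop:exchange}). This is the lattice method of Topkis
\cite{Topkis1978}. For monotone comparative statics and lattice methods in stopping
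problems, see Quah and Strulovici \cite{QuahStrulovici2009} and Carmona, Delarue and Lacker
\cite{CarmonaDelarueLacker2017}. What we add is the reformulation that makes the method
apply to this put.

The exchange inequality also shortens the proof that $b^{[m]}$ is locally Lipschitz between
deadlines. In \cite[Theorem~5.20]{Ano2026} this comes from weak limits of Bermudan
premiums, parabolic regularity, smoothness of the one-right boundary, and a level-set
criterion adapted from De Angelis and Stabile \cite{DeAngelisStabile2019}. We instead
compare the problem with a shifted and rescaled copy of itself. The remaining topics of
\cite{Ano2026}, such as differentiability, the integral equations and random termination,
are not treated here. No result of that paper, and no theorem on Snell envelopes, is used
below. Our tools are optional sampling, the strong Markov property, Blumenthal's zero--one
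law, and the fact that under the usual conditions the entry time of a continuous adapted
process into a Borel set is a stopping time.

Sections~\ref{sec:model} and~\ref{sec:multiple} describe the model and express the values
in terms of schedules. Section~\ref{sec:exchange} contains the exchange, and
Section~\ref{sec:boundary} completes the proof of the main result.
Section~\ref{sec:regularity}, which is not needed for that result, proves Lipschitz
continuity.

\section{Model and the one-right put}\label{sec:model}
Fix $r,\sigma,K,T,\delta>0$. Let $B$ be a standard Brownian motion and $(\cF_u)_{u\ge0}$
its augmented filtration. All stopping times refer to this filtration, and relations
between them are understood almost surely. Put
\[
 \mu:=r-\tfrac12\sigma^2,\qquad R_u:=e^{\mu u+\sigma B_u},\qquad
 \cP_u\phi(x):=\E[e^{-ru}\phi(xR_u)],\qquad g(x):=(K-x)^+.
\]
If the price at time $t$ is $x>0$, the price at time $t+u$ is $xR_u$. Thus stopping times
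are measured from $t$. Only $T-t$ matters, so we allow any real $t$. The payoff $g$ takes
values in $[0,K]$ and is $K$-Lipschitz in $\log x$. For $t\le T$, the one-right value is
\[
 V^{[1]}(t,x):=\sup_{\tau\le T-t}\E[e^{-r\tau}g(xR_\tau)].
\]
We need just one fact about it, the classical comparison with the perpetual put
\cite{Merton1973}.

\begin{lemma}[A point of immediate exercise]\label{lem:perpetual}
Let $\gamma:=2r/\sigma^2$ and $b_*:=K\gamma/(1+\gamma)$. Then $V^{[1]}(t,b_*)=K-b_*$ for
all $t\le T$.
\end{lemma}
\begin{proof}
The positive convex function $p(x):=(K-b_*)(x/b_*)^{-\gamma}$ is tangent to $K-x$ at $b_*$,
so $p\ge g$. Since $e^{-ru}R_u^{-\gamma}$ is a martingale, optional sampling gives
$V^{[1]}(t,b_*)\le p(b_*)=K-b_*$. The choice $\tau=0$ gives equality.
\end{proof}

\section{Multiple stopping and exercise schedules}\label{sec:multiple}
\subsection{Recursive and direct values}
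We use the notation of \cite{Ano2026}. Set $V^{[0]}:=0$ and $V^{[m]}(t,\cdot):=0$ for
$t>T$. For $m\ge1$ and $t\le T$, define
\begin{gather}
 \Psi_\delta^{[m-1]}(t,\cdot):=\cP_\delta V^{[m-1]}(t+\delta,\cdot),\qquad
 g_\delta^{[m]}(t,x):=g(x)+\Psi_\delta^{[m-1]}(t,x),\notag\\
 V^{[m]}(t,x):=\sup_{\tau\le T-t}\E\bigl[e^{-r\tau}g_\delta^{[m]}(t+\tau,xR_\tau)\bigr].
 \label{eq:recursion}
\end{gather}
For $t<T$, the stopping set is $\cS_t^{[m]}:=\{x>0:V^{[m]}(t,x)=g_\delta^{[m]}(t,x)\}$,
and the continuation set $\cC_t^{[m]}$ is its complement in $(0,\infty)$.

A \emph{schedule} is a sequence $\bt=(\tau_i)_{i\ge1}$ of $[0,\infty]$-valued stopping
times with $\tau_{i+1}\ge\tau_i+\delta$. Let $\cA_m$ be the set of schedules with
$\tau_i=\infty$ for $i>m$, and let $\cA_m^0:=\{\bt\in\cA_m:\tau_1=0\}$. The expected
payoff of a schedule is
\[
 J_{t,x}(\bt):=\E\sum_iZ_{\tau_i},\qquad
 Z_u:=e^{-ru}g(xR_u)\one_{\{u\le T-t\}},\quad Z_\infty:=0.
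\]
The next lemma is the usual dynamic-programming principle; compare
\cite{CarmonaTouzi2008,Bender2011}. We include a proof, which also supplies the
measurability implicit in \eqref{eq:recursion}.

\begin{lemma}[Dynamic programming]\label{lem:dp}
For $m\ge0$ we have $V^{[m]}(t,x)=\sup_{\cA_m}J_{t,x}$ and, for every bounded stopping
time $\rho$,
\begin{equation}\label{eq:after}
 \sup\{J_{t,x}(\bt):\bt\in\cA_m,\ \tau_1\ge\rho\}
 =\E\bigl[e^{-r\rho}V^{[m]}(t+\rho,xR_\rho)\bigr].
\end{equation}
If $m\ge1$ and $\rho\le T-t$, then
\begin{equation}\label{eq:at}
 \sup\{J_{t,x}(\bt):\bt\in\cA_m,\ \tau_1=\rho\}
 =\E\bigl[e^{-r\rho}g_\delta^{[m]}(t+\rho,xR_\rho)\bigr].
\end{equation}
The functions $V^{[m]}$ and $g_\delta^{[m]}$ take values in $[0,mK]$, are nonincreasing in
$t$, and are $mK$-Lipschitz in $\log x$.
\end{lemma}
\begin{proof}
Put $U^{[m]}(t,x):=\sup_{\cA_m}J_{t,x}$. The three properties in the last sentence hold for
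each $(t,x)\mapsto J_{t,x}(\bt)$, hence for $U^{[m]}$. In particular these functions are
Borel.

\emph{Step 1: countably many schedules suffice.}
Let $Q$ be the countable set consisting of the rationals and the discontinuity points of
the monotone functions $U^{[m]}(\cdot,y)$, $y>0$ rational. Choose a maximizing sequence in
$\cA_m$ for each $(s,y)$ with $s\in Q$ and $y$ rational, and list all these schedules as
$\bt^1,\bt^2,\ldots$. At such points $\sup_nJ_{s,y}(\bt^n)=U^{[m]}(s,y)$. For $s\notin Q$,
the left side is at least $U^{[m]}(s',y)$ for every $s'>s$ in $Q$, so the equality follows
as $s'\downarrow s$. The Lipschitz bound extends it to all $y>0$.

\emph{Step 2: restarting at $\rho$.}
The Brownian motion $B':=B_{\rho+\cdot}-B_\rho$ is independent of $\cF_\rho$, and together
they generate $(\cF_{\rho+u})_{u\ge0}$ up to null sets. Let $\bt\in\cA_m$ with
$\tau_1\ge\rho$. For almost every fixed path up to $\rho$, the times $\tau_i-\rho$ form a
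schedule for $B'$; to see this, apply Fubini's theorem to the events $\{\tau_i-\rho<q\}$,
$q$ rational. The conditional payoff given $\cF_\rho$ is therefore at most
$e^{-r\rho}U^{[m]}(t+\rho,xR_\rho)$. Conversely, given $\varepsilon>0$, select at time
$\rho$ the first $\bt^n$ that is $\varepsilon$-optimal at $(t+\rho,xR_\rho)$, and run it on
$B'$. This schedule comes within $\varepsilon$ of the bound. Thus \eqref{eq:after} holds
with $U^{[m]}$ in place of $V^{[m]}$.

\emph{Step 3: identification.}
Clearly $U^{[m]}=V^{[m]}$ if $m=0$ or $t>T$. Suppose $U^{[m-1]}=V^{[m-1]}$ and $t\le T$.
A schedule in $\cA_m$ with first date $\rho$ has the form $(\rho,\be)$ with
$\be\in\cA_{m-1}$ and $\eta_1\ge\rho+\delta$. Step~2 at $\rho+\delta$ and the strong Markov
property at $\rho$ give \eqref{eq:at}. Replacing $\tau_1$ by $\tau_1\wedge(T-t)$ never
lowers the payoff of a schedule, so the supremum of \eqref{eq:at} over $\rho$ gives
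$U^{[m]}=V^{[m]}$. The properties of $g_\delta^{[m]}$ follow from those of $V^{[m-1]}$.
\end{proof}

\subsection{Removing the positive part}
For $t\le T$, let
\[
 L_{t,x}(\bt):=\E\sum_{i:\,\tau_i\le T-t}e^{-r\tau_i}(K-xR_{\tau_i}).
\]
This is finite on $\cA_m$, because $\sup_{u\le T-t}R_u$ is integrable.

\begin{lemma}[Affine payoff]\label{lem:affine}
For $m\ge1$, $t\le T$ and $x>0$,
\begin{equation}\label{eq:affine}
 V^{[m]}(t,x)=\sup_{\cA_m}L_{t,x},\qquad
 K-x+\Psi_\delta^{[m-1]}(t,x)=\sup_{\cA_m^0}L_{t,x}.
\end{equation}
\end{lemma}
\begin{proof}
We have $L_{t,x}\le J_{t,x}$. Given $\bt$, keep only the dates with $Z_{\tau_i}>0$, list
them in increasing order, and complete the list with $\infty$. The result $\bt'$ is a
schedule, since $\{\tau_j'\le u\}$ is the event that at least $j$ indices satisfy
$\tau_i\le u$ and $Z_{\tau_i}>0$. It uses no more rights than $\bt$, starts no earlier,
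and satisfies $L_{t,x}(\bt')=J_{t,x}(\bt)$. Hence $J$ may be replaced by $L$ in
\eqref{eq:after}. Taking $\rho=0$ gives the first identity. For the second, take
$\rho=\delta$ at level $m-1$ and prefix the date $0$.
\end{proof}

\section{The exchange inequality and single crossing}\label{sec:exchange}
For $m\ge1$ and $t\le T$, let $f_\delta^{[m]}:=V^{[m]}-\Psi_\delta^{[m-1]}$ be the
marginal-right value of \cite{Ano2026}, and put
\begin{equation}\label{eq:w}
 w^{[m]}(t,x):=f_\delta^{[m]}(t,x)-(K-x)=\sup_{\cA_m}L_{t,x}-\sup_{\cA_m^0}L_{t,x}.
\end{equation}
Thus $w^{[m]}=V^{[m]}-g_\delta^{[m]}+(x-K)^+\ge0$.

If $\bt$ and $\be$ are schedules, so are their coordinatewise minimum $\bt\wedge\be$ and
maximum $\bt\vee\be$. Indeed, $\tau_{i+1}\wedge\eta_{i+1}\ge(\tau_i\wedge\eta_i)+\delta$,
and likewise for the maximum. On each path, $(\tau_i\wedge\eta_i,\tau_i\vee\eta_i)$ is a
rearrangement of $(\tau_i,\eta_i)$. Therefore
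\begin{equation}\label{eq:modular}
 \Phi(\bt\wedge\be)+\Phi(\bt\vee\be)=\Phi(\bt)+\Phi(\be)
 \qquad\text{for }\Phi=J_{t,x}\text{ and }\Phi=L_{t,x}.
\end{equation}

\begin{proposition}[Exchange inequality]\label{prop:exchange}
For $t\le T$, $n\ge m\ge1$ and $0<y\le x$,
\begin{equation}\label{eq:exchange}
 \frac{w^{[n]}(t,y)}{y}\le\frac{w^{[m]}(t,x)}{x}.
\end{equation}
\end{proposition}
\begin{proof}
Write $\ell_x:=L_{t,x}/x$. The asset price cancels from the difference
\[
 \ell_y(\bt)-\ell_x(\bt)
 =\Bigl(\frac Ky-\frac Kx\Bigr)\E\sum_ie^{-r\tau_i}\one_{\{\tau_i\le T-t\}},
\]
which can only increase when dates are moved earlier. Take $\bt\in\cA_n$ and
$\be\in\cA_m^0$. This monotonicity and \eqref{eq:modular} give
\[
 \ell_y(\bt)-\ell_y(\bt\wedge\be)\le\ell_x(\bt)-\ell_x(\bt\wedge\be)
 =\ell_x(\bt\vee\be)-\ell_x(\be).
\]
Since $\bt\wedge\be\in\cA_n^0$ and $\bt\vee\be\in\cA_m$, it follows that
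\[
 \ell_y(\bt)-\sup_{\cA_n^0}\ell_y\le\sup_{\cA_m}\ell_x-\ell_x(\be).
\]
Take the supremum over $\bt$ on the left and the infimum over $\be$ on the right, and use
\eqref{eq:w}.
\end{proof}

\begin{remark}[Scope of Proposition~\ref{prop:exchange}]
With $n=m$, inequality \eqref{eq:exchange} and $w^{[m]}\ge0$ show that $w^{[m]}(t,\cdot)$
is nondecreasing. This is the single-crossing property \cite[Lemma~4.7]{Ano2026}. With
$y=x$, it gives $f_\delta^{[m+1]}\le f_\delta^{[m]}$. The deadlines need no attention
because maturity enters only through the nonincreasing weight
$e^{-ru}\one_{\{u\le T-t\}}$. Optionality is essential in Lemma~\ref{lem:affine}: under
the contract of \cite{DeAngelisKitapbayev2018}, dates cannot be discarded.
\end{remark}

\section{Exercise boundaries and optimal exercise}\label{sec:boundary}
\subsection{The cost of waiting}
\begin{lemma}[Positivity of the marginal-right value]\label{lem:positive}
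For $m\ge1$, $t<T$ and $x>0$, we have $f_\delta^{[m]}(t,x)>0$.
\end{lemma}
\begin{proof}
Fix $0<h<\min\{\delta,T-t\}$. Let $\bt\in\cA_{m-1}$ satisfy $\tau_1\ge\delta$, so that
$Z_{\tau_1}\le Ke^{-r\delta}$. Moving $\tau_1$ to $h$ on the event
$\{Z_h>Ke^{-r\delta}\}\in\cF_h$ produces a schedule in $\cA_m$. Hence
\[
 V^{[m]}(t,x)\ge J_{t,x}(\bt)+\E\bigl[(Z_h-Ke^{-r\delta})^+\bigr].
\]
By \eqref{eq:after}, the supremum of the first term over such $\bt$ is
$\Psi_\delta^{[m-1]}(t,x)$. The second term does not depend on $\bt$. It is positive
because $h<\delta$ and $R_h$ is arbitrarily small with positive probability.
\end{proof}

\subsection{Existence and ordering of the boundaries}
\begin{theorem}[One-sided, ordered exercise boundaries]\label{th:boundary}
For every $m\ge1$ and $t<T$ there is a unique number $b^{[m]}(t)$ such that
\[
 \cS_t^{[m]}=\{x>0:w^{[m]}(t,x)=0\}=(0,b^{[m]}(t)],\qquad
 \cC_t^{[m]}=(b^{[m]}(t),\infty).
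\]
Moreover,
\[
 0<b_*\le b^{[1]}(t)\le b^{[m]}(t)\le b^{[m+1]}(t)<K.
\]
\end{theorem}
\begin{proof}
The functions $w^{[m]}$ and $V^{[m]}-g_\delta^{[m]}$ agree for $x\le K$, and both are
positive for $x\ge K$ by Lemma~\ref{lem:positive}. So $\cS_t^{[m]}$ is the zero set of the
continuous function $w^{[m]}(t,\cdot)$, and it lies in $(0,K)$. By \eqref{eq:exchange},
$x\in\cS_t^{[m]}$ implies $(0,x]\subseteq\cS_t^{[n]}$ for all $n\ge m$. Finally,
$b_*\in\cS_t^{[1]}$ by Lemma~\ref{lem:perpetual}. All assertions follow with
$b^{[m]}(t):=\max\cS_t^{[m]}$.
\end{proof}

\subsection{Optimality of the boundary rule}
For $t\le T$, with $\inf\varnothing=\infty$, define the stopping time
\[
 \tau_t^{[m]*}(x):=\inf\{u\in[0,T-t):xR_u\le b^{[m]}(t+u)\}\wedge(T-t).
\]
It is the entry time of $(t+u,xR_u)$ into the Borel set $\{V^{[m]}=g_\delta^{[m]}\}$,
which contains $\{T\}\times(0,\infty)$.

\begin{theorem}[Optimal hitting time]\label{th:optimal}
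Let $m\ge1$, $t\le T$, $x>0$ and $\tau^*:=\tau_t^{[m]*}(x)$. Then
$V^{[m]}=g_\delta^{[m]}$ at $(t+\tau^*,xR_{\tau^*})$, and
\begin{equation}\label{eq:martingale}
 V^{[m]}(t,x)=\E\bigl[e^{-r\rho}V^{[m]}(t+\rho,xR_\rho)\bigr]
 \qquad\text{for every stopping time }\rho\le\tau^*.
\end{equation}
In particular, $\tau^*$ attains the supremum in \eqref{eq:recursion}.
\end{theorem}
\begin{proof}
\emph{Step 1: an optimal schedule exists.}
We use the standard existence argument for supermodular functions; compare
\cite{MilgromRoberts1990}. Let $\Delta(\bt):=V^{[m]}(t,x)-J_{t,x}(\bt)\ge0$ on $\cA_m$. By
\eqref{eq:modular},
\[
 \Delta(\bt\wedge\be)\le\Delta(\bt)+\Delta(\be).
\]
The class $\cA_m$ is closed under monotone limits, since the filtration is
right-continuous. The paths of $Z$ are bounded and upper semicontinuous on $[0,\infty]$, so
Fatou's lemma gives $\Delta(\lim_k\be^k)\le\liminf_k\Delta(\be^k)$ along monotone sequences.
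Choose $\bt^k\in\cA_m$ with $\Delta(\bt^k)\le2^{-k}$. Then
$\Delta(\inf_{k\ge n}\bt^k)\le2^{1-n}$, and hence $\bt^\circ:=\liminf_k\bt^k$ is optimal.
Replacing its first date by $\tau_1^\circ\wedge(T-t)$, we may assume $\tau_1^\circ\le T-t$.

\emph{Step 2: no value is lost up to $\tau^*$.}
Write $\theta:=\tau_1^\circ$. By \eqref{eq:at} and \eqref{eq:after},
\[
 V^{[m]}(t,x)\le\E\bigl[e^{-r\theta}g_\delta^{[m]}(t+\theta,xR_\theta)\bigr]
 \le\E\bigl[e^{-r\theta}V^{[m]}(t+\theta,xR_\theta)\bigr]\le V^{[m]}(t,x).
\]
Thus $V^{[m]}=g_\delta^{[m]}$ at $(t+\theta,xR_\theta)$ almost surely, and
$\tau^*\le\theta$. For $\rho\le\tau^*$, the optimal schedule $\bt^\circ$ therefore competes
in \eqref{eq:after}. This proves \eqref{eq:martingale}.

\emph{Step 3: contact holds at $\tau^*$.}
By path continuity it suffices to show that if $V^{[m]}=g_\delta^{[m]}$ at points
$(s+h_n,y_n)\to(s,y)$ with $h_n>0$ and $y>0$, then equality also holds at $(s,y)$. Let $\bt$
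be an optimal schedule at $(s,y)$. By Blumenthal's law, either $\tau_1=0$ almost surely or
$\tau_1>0$ almost surely. In the first case \eqref{eq:at} gives the claim. In the second,
replace all dates by $\infty$ on $\{\tau_1<h_n\}$ and apply \eqref{eq:after} with
$\rho=h_n$. Together with the Lipschitz bound and time monotonicity in
Lemma~\ref{lem:dp}, this gives
\begin{align*}
 V^{[m]}(s,y)&\le mK\,\Pp(\tau_1<h_n)+\E\bigl[V^{[m]}(s+h_n,yR_{h_n})\bigr]\\
 &=V^{[m]}(s+h_n,y_n)+o(1)=g_\delta^{[m]}(s+h_n,y_n)+o(1)\le g_\delta^{[m]}(s,y)+o(1).
\end{align*}
Since $V^{[m]}\ge g_\delta^{[m]}$, the claim follows.
\end{proof}

\begin{corollary}[Optimal schedule]
The following rule attains $V^{[m]}(t,x)$. With $k$ rights left and the refractory period
over, exercise as soon as the price is at or below $b^{[k]}$, or at $T$ if that has not
happened earlier. Rights that become available only after $T$ expire.
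\end{corollary}
\begin{proof}
The first date is $\tau^*$. By induction on $m$ and the strong Markov property, the later
dates earn $\E[e^{-r\tau^*}\Psi_\delta^{[m-1]}(t+\tau^*,xR_{\tau^*})]$. The total is
$V^{[m]}(t,x)$ by Theorem~\ref{th:optimal}.
\end{proof}

\section{Boundary regularity between deadlines}\label{sec:regularity}
Recall that $d_j=T-j\delta$. We call a function on $(-\infty,d_{m-1})\times(0,\infty)$
\emph{time-Lipschitz} if on each compact time interval it is Lipschitz in $t$, with a
constant independent of $x$.

\subsection{Time regularity of the values}
The next lemma uses the Brownian scaling argument familiar from the one-right problem; see
\cite{JailletLambertonLapeyre1990}.

\begin{lemma}[Time-Lipschitz values]\label{lem:time}
For $m\ge1$ and $A>0$, both $V^{[m]}(d_{m-1}-\alpha^2,x)$ and
$\Psi_\delta^{[m-1]}(d_{m-1}-\alpha^2,x)$ are Lipschitz in $\alpha\in(0,A]$, uniformly in
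$x$. Hence $V^{[m]}$, $\Psi_\delta^{[m-1]}$ and $w^{[m]}$ are continuous and time-Lipschitz
for $t<d_{m-1}$.
\end{lemma}
\begin{proof}
We use induction on $m$ and put $d:=d_{m-1}$. The assertion for $\Psi_\delta^{[m-1]}$ is
trivial if $m=1$. Otherwise it follows from that for $V^{[m-1]}$, because
$d+\delta=d_{m-2}$. Let $Y_u^\alpha:=x\exp(\mu\alpha^2u+\sigma\alpha B_u)$, a process with
the law of $(xR_{\alpha^2u})_{u\ge0}$. Then
\[
 V^{[m]}(d-\alpha^2,x)=\sup_{\theta\le1}\E\Bigl[e^{-r\alpha^2\theta}
 \Bigl(g_\delta^{[m]}\bigl(d-\alpha^2(1-\theta),Y_\theta^\alpha\bigr)\one_{\{\theta<1\}}
 +V^{[m]}(d,Y_1^\alpha)\one_{\{\theta=1\}}\Bigr)\Bigr].
\]
Indeed, in the original time scale, ``$\ge$'' follows from \eqref{eq:after} and
$g_\delta^{[m]}\le V^{[m]}$, and ``$\le$'' from Theorem~\ref{th:optimal} with
$\rho=\tau^*\wedge\alpha^2$. Both rewards are bounded and Lipschitz in log-price, and the
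first is Lipschitz in $\alpha\sqrt{1-\theta}$ through its time argument. For a fixed
stopping time $\theta$, the integrand is therefore Lipschitz in $\alpha\in(0,A]$ with
constant $C(1+|B_\theta|)$, where $C$ does not depend on $x$ or $\theta$. Since
$\E|B_\theta|\le1$, the lemma follows.
\end{proof}

\subsection{Local Lipschitz continuity}
Step~2 below is a probabilistic form of the directional-monotonicity argument for obstacle
problems; compare \cite[Chapter~4]{PetrosyanShahgholianUraltseva2012}. The recursion
\eqref{eq:F} and the plan of alternating between it and boundary regularity are from
\cite{Ano2026}; see also \cite{DeAngelisKitapbayev2018}.

\begin{theorem}[Lipschitz boundaries]\label{th:lipschitz}
For every $m\ge1$, the boundary $b^{[m]}$ is locally Lipschitz on
$(-\infty,T)\setminus\{d_1,\ldots,d_{m-1}\}$.
\end{theorem}
\begin{proof}
If $1\le j<m$ and $d_j<t<T$, every schedule has $\tau_{j+1}>T-t$. Then \eqref{eq:w} gives
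$w^{[m]}(t,\cdot)=w^{[j]}(t,\cdot)$, so $b^{[m]}=b^{[j]}$ on $(d_j,d_{j-1})$. It is thus
enough to treat $t<d_{m-1}$ at each level $m$.

Write $d:=d_{m-1}$ and $\psi(t,x):=K-x+\Psi_\delta^{[m-1]}(t,x)$, and drop the superscript
$[m]$, so that $w=V-\psi$. We carry the following statement through an induction.
\begin{quote}
$(\mathrm H_m)$\quad There is a bounded, continuous, time-Lipschitz function $F\ge rK$ on
$(-\infty,d)\times(0,\infty)$, nonincreasing in $x$, such that
\begin{equation}\label{eq:H}
 \psi(t,\cdot)=\cP_{s-t}\psi(s,\cdot)+\int_t^s\cP_{v-t}F(v,\cdot)\dd v,\qquad t\le s<d.
\end{equation}
\end{quote}
Since $\E[e^{-ru}R_u]=1$, statement $(\mathrm H_1)$ holds with $F=rK$. Assume
$(\mathrm H_m)$. We show that $\log b$ is locally Lipschitz on $(-\infty,d)$, and then that
$(\mathrm H_{m+1})$ holds.

\emph{Step 1: a running-cost formula.}
By \eqref{eq:H} and the Markov property,
$e^{-ru}\psi(t+u,xR_u)+\int_0^ue^{-rv}F(t+v,xR_v)\dd v$ is a continuous martingale for
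$0\le u<d-t$. For a stopping time $\rho$ bounded by a constant less than $d-t$, optional
sampling and \eqref{eq:after} give
\begin{equation}\label{eq:cost}
 w(t,x)\ge\E\Bigl[e^{-r\rho}w(t+\rho,xR_\rho)-\int_0^\rho e^{-ru}F(t+u,xR_u)\dd u\Bigr].
\end{equation}
By \eqref{eq:martingale}, equality holds if $\rho\le\tau_t^*(x)$.

\emph{Step 2: comparison with a rescaled problem.}
Fix a compact interval $I\subset(-\infty,d)$ and $\varepsilon>0$ with
$\max I+\varepsilon<d$. Let $C$ be a Lipschitz constant in time for both $w$ and $F$ on
$I+[0,\varepsilon]$. For $s,t\in I$, put
\[
 h:=|s-t|,\qquad \Lambda:=\frac{C(1+1/\varepsilon)}{rK},\qquad \lambda:=1+\Lambda h.
\]
For $0\le u\le\varepsilon$ and $z>0$, inequality \eqref{eq:exchange} and the properties of
$F$ yield
\begin{align*}
 \lambda w(s+u,z/\lambda)&\le w(s+u,z)\le w(t+u,z)+Ch,\\
 \lambda F(s+u,z/\lambda)&\ge F(s+u,z)+rK\Lambda h\ge F(t+u,z)+Ch/\varepsilon.
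\end{align*}
Take $x:=b(t)$ and $\rho:=\tau_s^*(x/\lambda)\wedge\varepsilon$. Apply \eqref{eq:cost} as
an equality at $(s,x/\lambda)$ and as an inequality at $(t,x)$. On $\{\rho<\varepsilon\}$
we have $w(s+\rho,xR_\rho/\lambda)=0$ by Theorems~\ref{th:boundary}
and~\ref{th:optimal}. Therefore
\[
 \lambda w(s,x/\lambda)-w(t,x)
 \le Ch\,\E\Bigl[e^{-r\varepsilon}\one_{\{\rho=\varepsilon\}}
 -\frac1\varepsilon\int_0^\rho e^{-ru}\dd u\Bigr]\le0.
\]
Since $w(t,x)=0$, this forces $w(s,x/\lambda)=0$, that is, $b(t)\le\lambda b(s)$. By
symmetry, $|\log b(t)-\log b(s)|\le\Lambda|t-s|$ on $I$. As $b<K$, the boundary itself is
Lipschitz on $I$.

\emph{Step 3: the exercise premium.}
For $0<h<d-t$, put $a_h(t,\cdot):=h^{-1}\bigl(V(t,\cdot)-\cP_hV(t+h,\cdot)\bigr)$. This is
nonnegative by \eqref{eq:after}, and \eqref{eq:H} gives
\begin{equation}\label{eq:ah}
 h\,a_h(t,x)=w(t,x)-\E\bigl[e^{-rh}w(t+h,xR_h)\bigr]
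 +\E\int_0^he^{-ru}F(t+u,xR_u)\dd u.
\end{equation}
Substitute the equality \eqref{eq:cost} with $\rho=\tau_t^*(x)\wedge h$. Since $w\ge0$, and
$w(t+\rho,xR_\rho)=0$ on $\{\rho<h\}$, we obtain
\[
 0\le a_h(t,x)\le\frac1h\,\E\int_\rho^he^{-ru}F(t+u,xR_u)\dd u
 \le\|F\|_\infty\,\Pp\bigl(\tau_t^*(x)<h\bigr).
\]
Let $h\downarrow0$, recalling that $b$ is continuous. If $x>b(t)$, then $\tau_t^*(x)>0$,
so $a_h(t,x)\to0$. If $x<b(t)$, then $w$ vanishes near $(t,x)$. As
$0\le w(\cdot,z)\le mK+z$, Gaussian tails make the second term in \eqref{eq:ah} $o(h)$, so
$a_h(t,x)\to F(t,x)$. Off the graph of $b$, therefore, $a_h$ converges boundedly to
\[
 a(t,x):=F(t,x)\one_{\{x\le b(t)\}}.
\]
Fix $x$ and $t\le s<d$. The function $\varphi(v):=\cP_{v-t}[V(v,\cdot)](x)$ is continuous
on $[t,d)$ and satisfies $(\varphi(v)-\varphi(v+h))/h=\cP_{v-t}[a_h(v,\cdot)](x)$.
Integrate over $v\in[t,s]$ and let $h\downarrow0$. Lognormal laws have no atoms, so bounded
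convergence gives
\begin{equation}\label{eq:premium}
 V(t,\cdot)=\cP_{s-t}V(s,\cdot)+\int_t^s\cP_{v-t}a(v,\cdot)\dd v.
\end{equation}

\emph{Step 4: the next level.}
Apply $\cP_\delta$ to \eqref{eq:premium} at times $t+\delta\le s+\delta<d$, and add the
identity \eqref{eq:H} for the function $K-x$. The result is \eqref{eq:H} at level $m+1$,
with
\begin{equation}\label{eq:F}
 F^{[m+1]}(t,x):=rK+e^{-r\delta}\,
 \E\bigl[F(t+\delta,xR_\delta)\one_{\{xR_\delta\le b(t+\delta)\}}\bigr],\qquad t<d_m.
\end{equation}
This function is bounded, at least $rK$, and nonincreasing in $x$. It is time-Lipschitz
because $F$ is, $\log b$ is locally Lipschitz, and $\log R_\delta$ has a bounded density.
As a Gaussian convolution in $\log x$ it is continuous in $x$, hence jointly continuous.
This proves $(\mathrm H_{m+1})$.
\end{proof}

\end{document}
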